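# The Sharpest Blade Breaks First: Proving Catastrophic Collapse in RLVR at Every Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement Learning with Verifiable Rewards (RLVR) can improve a model for a long time and then destroy it. Q. Huang, Xu and Li (2026) attribute this to the policy concentrating on a single strategy. We prove that such a collapse occurs in deep linear softmax policies, on a realizable Gaussian task with an exact verifier and on-policy updates. For **every depth $L\ge3$, all widths, every initialization and every constant learning rate $\eta\in(0,1]$**, accuracy is almost surely at most chance, up to an error that vanishes with the dimension, for all but a vanishing fraction of training. The collapse sets in within $\mathrm{poly}(1/\eta)$ steps. From a natural base model, it comes after accuracy has approached one. The theorem covers mean-centered advantages with any number of solution methods, and standard GRPO with two methods. We also find a sharp power law for the strategy diversity that a policy must keep. Below order $\eta^{L/(L-2)}$, the next nonzero update erases what was learned, and for well-conditioned square networks the loss is permanent with high probability. A penalty that stops the concentration preserves accuracy for $\exp(\Omega(\eta^{-1/2}))$ steps.

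## 1 Introduction

RLVR trains reasoning models with group-based policy gradients such as GRPO (Shao et al., 2024), DAPO (Yu et al., 2025) and GSPO (Zheng et al., 2025). Q. Huang et al. (2026) report that all three can fail late in training, with accuracy falling abruptly after a long rise. They argue that RLVR concentrates probability on one strategy, that accuracy requires a minimum strategy capacity, and that the two must eventually conflict. Their argument is by contradiction and treats the gradient kernel as frozen over a short window. It does not follow a training process through the loss of accuracy.

There is good reason to doubt that such a process exists at small learning rates. With binary rewards, the expected GRPO update is the gradient of an increasing function of the success probabilities (Davis and Recht, 2025). Gradient flow therefore keeps a near-perfect policy near-perfect. For tabular softmax bandits, the sampled policy gradient also converges to the optimum at any constant learning rate (Mei et al., 2024).

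We show that depth changes the answer. A concentrated policy needs a large logit scale $\gamma$. In a network of depth $L$, this forces the gradient kernel to have size at least $\gamma^{2-2/L}$. One nonzero update then changes the logits by a relative amount of at least $\eta\gamma^{1-2/L}$, which is unbounded when $L\ge3$. Concentration thus makes updates rarer and each update more violent. Meanwhile, reward and sampling noise both push the weights outward, so the process cannot stay where its updates are small.

Our contributions are as follows:

➊ We prove that RLVR collapses at every constant learning rate, with probability one and polynomial onset. This includes runs whose gradient flow reaches perfect accuracy.

➋ We derive the minimum strategy diversity $\eta^{L/(L-2)}$. The exponent is sharp, and falling below this level can cause a one-step, permanent loss of accuracy.

➌ We prove that strategy balancing, together with a penalty that balances the layers, delays collapse beyond every polynomial time.

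## 2 From Strategy to Network

### 2.1 The Task and the Policy

A prompt is $Q=(r,X,E_1,\dots,E_m)$ with independent components, where $m\ge2$. The context $X$ is uniform on the Frobenius unit sphere of $\mathbb R^{d\times2}$, and its scale $r$ is uniform on $[1,2]$. Each $E_i\in\mathbb R^{d\times2}$ is standard Gaussian and represents a solution method.

A method can be carried out in two mirror-image ways, giving $2m$ **strategies** $(i,\varsigma)$ with $\varsigma=\pm1$. The verifier accepts both strategies of the method that maximizes $|\langle E_i,X\rangle|$. Chance accuracy is $1/m$.

The policy has weights $\theta=(W_1,\dots,W_L)$, with $L\ge3$ and arbitrary hidden widths:
$$\pi_\theta(i,\varsigma\mid Q)\propto\exp\big(\varsigma r\langle E_i,MX\rangle\big),\qquad M=W_L\cdots W_1\in\mathbb R^{d\times d}.$$
Let $\mathrm{Acc}(M)$ be its accuracy on a fresh prompt. The task is realizable, since $\mathrm{Acc}(\gamma I)\to1$ as $\gamma\to\infty$.

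> **Definition 1 (Strategy Diversity).** $H(M)$ is the probability that two independent rollouts on the same fresh prompt use different strategies.

### 2.2 The Update

Step $k$ draws $B\ge1$ fresh prompts and $G\ge2$ rollouts for each. A group with rewards $R_j\in\{0,1\}$ and mean $\bar R$ has advantages $A_j=(R_j-\bar R)/\omega(\bar R)$, where $\omega>0$ on $(0,1)$. Groups with equal rewards have zero advantages. All layers are updated by
$$\theta_{k+1}=\theta_k+\frac{\eta_k}{BG}\sum_{b,j}A_{b,j}\nabla_\theta\log\pi_{\theta_k}(i_{b,j},\varsigma_{b,j}\mid Q_b).$$

GRPO has $\omega(p)=\sqrt{p(1-p)}$, possibly plus a constant. The mean-centered rule $\omega\equiv1$ is Dr. GRPO (Liu et al., 2025), and is the advantage written out in the proofs of Q. Huang et al. Our responses have equal length, and we take one step per batch, so ratio clipping is inactive. GSPO, and DAPO without dynamic sampling, then agree with GRPO up to a constant factor.

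A step is **active** if its gradient with respect to $M$ is nonzero. Other steps leave $\theta$ unchanged. Theorem 1 uses the following condition.

**(S)** Either $\omega\equiv1$, or $m=2$ and $\omega(p)=\omega(1-p)$.

## 3 Theoretical Analysis

Theorem 1 proves collapse, and Proposition 1 shows that successful training precedes it. Theorem 2 identifies the critical diversity. Table 1 lists the notation.

**Table 1: Core notation.**

| Symbol | Meaning |
|---|---|
| $a_*=\frac1m+4\sqrt{mLB/d}$ | Chance accuracy plus an error that vanishes as $d\to\infty$ |
| $\lVert\cdot\rVert$, $\sigma_i$ | Operator norm; $i$-th largest singular value |
| $M_k$, $M'$ | Product of the layers at step $k$; after one update |
| $c$, $C$ | Positive constants depending only on $m,G,\omega,B,L,d$, which may change between lines |

### 3.1 The Main Theorem of Accuracy Collapse

> **Theorem 1 (Collapse at Every Learning Rate).** Assume (S). Let the widths and $\theta_0$ be arbitrary, and let $\eta\in(0,1]$. For $k<T$, let $\eta_k\in[\eta,1]$ be any function of the past. Then
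> $$\frac1T\sum_{k<T}\mathbb P\big(\mathrm{Acc}(M_k)>a_*\big)\le\frac{C(1+\|M_0\|)}{T}+C\big(\eta^{2L+8}T\big)^{-c}.$$
> In particular, suppose $\eta_0(k+1)^{-a}\le\eta_k\le1$ for all $k$, with $\eta_0>0$ and $0\le a<1/(2L+8)$. Then, almost surely, the fraction of steps with accuracy above $a_*$ tends to zero.

Lowering the learning rate, or decaying it slowly, gains at most polynomially many steps. The proof also describes the collapsed policy. Most of the time, $M$ is either close to zero or relatively close to a matrix of rank $4LB$. In the second case the policy effectively uses only $4LB$ of the $d$ directions of the context. See Appendix A.2.

> **Proposition 1 (The Rise before the Fall).** Start from $W_l=\gamma_0^{1/L}I_d$ with $\gamma_0>0$. Gradient flow satisfies $\mathrm{Acc}\to1$ and $H\to0$. For every $\varepsilon>0$ there is $t_0$ with the following property. For every $t_1>t_0$, as the constant learning rate $\eta$ tends to zero,
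> $$\mathbb P\big(\mathrm{Acc}(M_k)\ge1-\varepsilon\text{ and }H(M_k)\le\varepsilon\text{ for all }t_0/\eta\le k\le t_1/\eta\big)\to1.$$

Under (S), the same run has expected average accuracy at most $a_*+o(1)$ over its first $\eta^{-(2L+9)}$ steps. So it learns the task, concentrates on one of the two correct strategies, and then loses the task. The proof is in Appendix A.4.

### 3.2 Power Law for the Minimum Strategy Diversity

The next theorem holds for every $m$ and $\omega$, without (S).

> **Theorem 2 (Power Law for Strategy Diversity).** Fix a constant learning rate $\eta\in(0,1]$ and a current state with product $M$. Put $\chi=\eta^L/H(M)^{L-2}$.
>
> (a) If $\mathrm{Acc}(M)>a_*$, then the next active step leaves accuracy at most $a_*$, with probability at least $1-C\chi^{-c}$.
>
> (b) Suppose all layers are $d\times d$ and $M$ has condition number at most $2$. With probability at least $1-C\chi^{-c}$, accuracy is at most $a_*$ **at all times** after the next active step.
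>
> (c) If $W_l=\gamma^{1/L}I_d$ for all $l$, with $\gamma>0$, then the next active step satisfies $\mathbb E\min\{1,\|M'-M\|/\|M\|\}\le C\chi^{1/L}$.

Parts (a) and (c) place the threshold at $H\asymp\eta^{L/(L-2)}$. Part (b) gives a true cliff. At $M=\gamma I$ with $\gamma$ large, accuracy is nearly one, and a single update permanently lowers it to at most $a_*$ with high probability. See Appendix A.3.

## 4 Methodology: Stopping the Concentration

The Strategy-Balancing Regularizer of Q. Huang et al. is the KL divergence from the uniform law to the softmax of log-probability ratios against a reference policy. Each of our strategies is a single response, so we apply it to all $2m$ of them. For a reference matrix $M_{\rm ref}$ it equals
$$\Omega_S(M)=\mathbb E\log\Big(\frac1m\sum_i\cosh\big(r\langle E_i,(M-M_{\rm ref})X\rangle\big)\Big).$$
We add a layer-balancing term:
$$\Omega(\theta)=\mu\,\Omega_S(M)+\mu'\sum_{l<L}\|W_{l+1}^\top W_{l+1}-W_lW_l^\top\|_F^2.$$
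Each update now also subtracts $\eta$ times the batch estimate of $\nabla\Omega$.

> **Theorem 3 (Prevention).** For every $\varepsilon>0$ there is $\varepsilon'>0$ such that the following holds. Let $\mathrm{Acc}(M_0)\ge1-\varepsilon'$, and let $\mu,\mu'>0$ be sufficiently small. Then there is $c'>0$ such that, for all sufficiently small constant $\eta$,
> $$\mathbb P\big(\mathrm{Acc}(M_k)\ge1-\varepsilon\text{ for all }k\le e^{c'/\sqrt\eta}\big)\ge1-e^{-c'/\sqrt\eta}.$$

The first penalty bounds $M$, and so keeps $H$ away from zero. The second keeps the factorization of $M$ bounded. The proof in Appendix B is a standard exit-time argument, and it also applies to weight decay.

## 5 Related Work

**Understanding collapse.** Lochab et al. (2026) analyze concentration among correct answers. A. Huang et al. (2026) prove that lost coverage can slow convergence exponentially while reward still rises. Suk and Duan (2025) prove collapse when the step size exceeds a threshold. Ding (2026) studies collapse in unsupervised RLVR.

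Two works are closest to ours. He et al. (2026) show that sampling can permanently lose some prompts that the mean update solves. Their representation is fixed, and we borrow their term "active". Han and Yang (2026) show that REINFORCE noise can blow up as a Gaussian policy becomes deterministic. They prove a positive probability of escape in one step and observe collapse numerically. The idea that determinism amplifies gradient noise appears in their work and earlier. To our knowledge, Theorem 1 is the first proof of collapse to near chance that holds with probability one, from every initialization and at every small learning rate.

**Deep linear networks.** The balancing identities we use come from Arora et al. (2018) and Du et al. (2018). The kernel bound $\gamma^{2-2/L}$ is a variant of the sharpness bound of Mulayoff and Michaeli (2020). Noise-driven norm growth is known in scale-invariant networks, where it lowers the effective learning rate (Arora et al., 2019). Here it has the opposite effect. Wang and Jacot (2023) prove one-way jumps to lower rank under SGD with weight decay.

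## 6 Conclusion

In a deep policy, the concentration that RLVR rewards can itself destroy accuracy. No biased gradient, faulty verifier or large learning rate is needed.

The results have limits. They concern linear layers, one Gaussian task and plain stochastic gradient ascent. They do not cover Adam, gradient-norm clipping, KL penalties or depth below three. We therefore do not claim that this mechanism produced the published language-model curves. For GRPO with $m>2$, we prove Theorem 2 but not Theorem 1. From a general initialization we prove collapse for almost all steps, while abruptness and permanence are proved from concentrated states. The exponent $2L+8$ is not optimized.

## References

- S. Arora, N. Cohen, E. Hazan (2018). On the optimization of deep networks: Implicit acceleration by overparameterization. ICML.
- S. Arora, Z. Li, K. Lyu (2019). Theoretical analysis of auto rate-tuning by batch normalization. ICLR.
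- A. Carbery, J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett. 8.
- D. Davis, B. Recht (2025). What is the objective of reasoning with reinforcement learning? arXiv:2510.13651.
- P. Ding (2026). Collective dynamics of self-reinforcement. arXiv:2610.37553.
- S. Du, W. Hu, J. Lee (2018). Algorithmic regularization in learning deep homogeneous models. NeurIPS.
- H. Han, H. Yang (2026). Non-uniform noise-to-signal ratio in the REINFORCE policy-gradient estimator. arXiv:2602.01460.
- Y. He, K. Li, Q. Li, L. Jiang (2026). Solvable yet lost. arXiv:2612.42525.
- A. Huang et al. (2026). A theory of policy optimization in post-training. arXiv:2611.14467.
- Q. Huang, T. Xu, M. Li (2026). All work and no play makes Jack a dull boy. arXiv:2610.02835.
- Z. Liu et al. (2025). Understanding R1-Zero-like training. arXiv:2503.20783.
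- A. Lochab, B. Li, R. Zhang (2026). Uniform-correct policy optimization. arXiv:2605.00365.
- J. Mei et al. (2024). Small steps no more. NeurIPS.
- R. Mulayoff, T. Michaeli (2020). Unique properties of flat minima in deep networks. ICML.
- Z. Shao et al. (2024). DeepSeekMath. arXiv:2402.03300.
- J. Suk, Y. Duan (2025). On the optimization dynamics of RLVR. arXiv:2510.08539.
- Z. Wang, A. Jacot (2023). Implicit bias of SGD in $L_2$-regularized linear DNNs. arXiv:2305.16038.
- Q. Yu et al. (2025). DAPO. arXiv:2503.14476.
- C. Zheng et al. (2025). Group sequence policy optimization. arXiv:2507.18071.

## Appendix A: Proofs on the Collapse of RLVR

### A.1 Definitions and Mathematical Framework

Put $\nu=2LB$. When proving that accuracy is at most $a_*$, we may assume $d>2\nu$, since otherwise $a_*>1$.

**The update.** Write $P_l=W_l\cdots W_1$ and $S_l=W_L\cdots W_{l+1}$, with $P_0=S_L=I$. The **pattern** of a group is the vector $\kappa\in\mathbb R^m$ with $\kappa_i=\frac1G\sum_{j:i_j=i}\varsigma_jA_j$. It takes finitely many values. Advantages sum to zero, so the softmax normalizer cancels from the gradient, and
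$$W_l'=W_l+\eta_kS_l^\top\Xi P_{l-1}^\top,\qquad\Xi=\frac1B\sum_br_bU_bX_b^\top,\qquad U_b=\sum_i\kappa_{b,i}E_{b,i}.\tag{1}$$
Almost surely, a step is active exactly when some $\kappa_b\ne0$. Each layer changes by rank at most $2B$. Telescoping the product gives $\operatorname{rank}(M'-M)\le\nu$. Write $\bar\sigma=\sigma_{\nu+1}(M)$. Weyl's inequalities give
$$\sigma_{2\nu+1}(M')\le\bar\sigma\le\|M'\|.\tag{2}$$

**One prompt.** Let $N=MX/\|MX\|_F$, taking any fixed unit matrix if $MX=0$. Put $n_i=\langle E_i,N\rangle$ and $s_i=r\|MX\|_Fn_i$. Method $i$ has probability $p_i\propto\cosh s_i$.

Let $p$ be the probability of the correct method. Let $h(p)=\mathbb E[\bar R(1-\bar R)/\omega(\bar R)]$, where $G\bar R\sim\mathrm{Bin}(G,p)$ and groups with equal rewards contribute zero. Conditioning on the number of correct rollouts gives
$$\mathbb E[rUX^\top\mid Q]=h(p)\,\nabla_M\log\frac p{1-p}.\tag{3}$$
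Define $\psi$ by $\psi(1)=0$ and $\psi'(p)=h(p)/(p(1-p))$. This derivative is a polynomial that is positive on $[0,1]$. Thus, as in Davis and Recht (2025), the smooth function $\Phi(M)=\mathbb E\psi(p)$ satisfies
$$\mathbb E\,\Xi=\nabla\Phi,\qquad c(1-\mathrm{Acc})\le-\Phi\le C(1-\mathrm{Acc}).\tag{4}$$

We use three further facts.

**(F1)** For a polynomial $\varphi$ of degree at most $D$ and a log-concave probability law, $\mathbb P(|\varphi|\le\lambda)\le C_D(\lambda/\|\varphi\|_{L^2})^{1/D}$ (Carbery and Wright, 2001). We apply this to the uniform law on $[1,2]^B$ and to standard Gaussians in bounded dimension. By equivalence of norms, $\|\varphi\|_{L^2}$ may then be replaced by the absolute value of any coefficient of $\varphi$, at the cost of a constant.

**(F2)** For a unit vector $v$, the variable $\|v^\top X\|^2$ is $\mathrm{Beta}(1,d-1)$, with density at most $d$. Hence $\mathbb E\|v^\top X\|^{-1}\le3\sqrt d$ and $\mathbb E\|v^\top X\|^{-3/2}\le C$.

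**(F3)** Given $(r,X,n)$, the probabilities that the methods are correct are ordered like the $|n_i|$.

To see (F3), put $\rho=\langle X,N\rangle$. The variables $\langle E_i,X\rangle$ are conditionally independent with laws $\mathcal N(\rho n_i,1-\rho^2)$. Their absolute values are stochastically nondecreasing in $|n_i|$. Suppose $|n_i|\ge|n_j|$, and replace the $i$-th law by the $j$-th. This can only lower the chance that $i$ wins and raise the chance that $j$ wins, and it makes the two chances equal.

### A.2 Proof for Theorem 1

> **Proof Sketch.** Accuracy above $a_*$ requires many large singular values (Step 1). Increasing the logit scale never lowers the objective, so $\|W_1\|_F^2$ is a submartingale (Step 2). An update has low rank, so a large update leaves few dominant singular values (Step 3). States with small updates have bounded $W_1$ and positive drift, so they are rarely visited (Step 4). Step 5 converts these statements into a bound on time.

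#### Step 1: Accuracy Requires Rank

Let $\mathcal R=\{M:\|M\|\ge1/d\text{ and }\sigma_{2\nu+1}(M)\ge\|M\|/d\}$.

> **Lemma 1.** If $M\notin\mathcal R$, then $\mathrm{Acc}(M)\le a_*$.

*Proof.* Suppose first that $\|M\|<1/d$. Since $p_i\le\cosh(s_i)/m$,
$$\mathrm{Acc}\le\frac1m+\frac1m\sum_i\mathbb E(\cosh s_i-1)\le\frac1m+e^{2/d^2}-1\le a_*.$$

Otherwise $\sigma_{2\nu+1}(M)<\|M\|/d$. Given $X$, the pairs $(n_i,\langle E_i,X\rangle)$ are independent Gaussian pairs with correlation $\rho$. Their KL divergence from the uncorrelated law is $-\frac m2\log(1-\rho^2)$. By Pinsker's inequality, the total variation distance is at most $\sqrt m|\rho|$ when $\rho^2\le\frac12$. For larger $\rho^2$ this bound is trivial. The uncorrelated law gives accuracy $1/m$, so $\mathrm{Acc}\le1/m+\sqrt m\,\mathbb E|\rho|$.

Let $\Pi$ project onto the top $2\nu$ left singular vectors of $M$, and let $v$ be its top right singular vector. Then
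$$|\langle X,MX\rangle|\le\|\Pi X\|_F\|MX\|_F+\|M\|/d,\qquad\|MX\|_F\ge\|M\|\,\|v^\top X\|.$$
By (F2), $\mathbb E|\rho|\le\sqrt{2\nu/d}+3/\sqrt d\le4\sqrt{LB/d}$. ∎

Combining the definition of $\mathcal R$ with (2) gives
$$M'\in\mathcal R\ \Longrightarrow\ \|M'\|\le d\bar\sigma\ \text{ and }\ \bar\sigma\ge d^{-2}.\tag{5}$$

#### Step 2: The Outward Drift

> **Lemma 2.** At every state, $Z=\langle M,\Xi\rangle$ satisfies $\mathbb EZ^2\le C$. Under (S), $\mathbb EZ\ge0$.

*Proof.* It suffices to treat one group. Then $Z$ is the advantage-weighted average of the sampled logits. We may subtract the largest logit from each, because the advantages sum to zero. A strategy whose logit is $x$ below the largest has probability at most $e^{-x}$. Hence $\mathbb EZ^2\le C$.

Let $\ell_i=s_i\tanh s_i=\langle M,\nabla_M\log\cosh s_i\rangle$, and let $I_i$ indicate that method $i$ is correct. By (3),
$$\mathbb E[Z\mid Q]=\psi'(p)\sum_{i<j}p_ip_j(\ell_i-\ell_j)(I_i-I_j).\tag{6}$$
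Under (S), the factor $\psi'(p)$ does not depend on which method is correct. Indeed, it is constant if $\omega\equiv1$, and $\psi'(p_1)=\psi'(p_2)$ in the symmetric case $m=2$. The $\ell_i$ are ordered like the $|n_i|$. By (F3), every term has nonnegative expectation given $(r,X,n)$. ∎

#### Step 3: The Frequency and Size of Active Steps

Let $q(M)$ be the probability of an active step. For one prompt, define
$$w=\sum_{i<j}\exp\big(-\|MX\|_F\,\big||n_i|-|n_j|\big|\big).$$

> **Lemma 3.** Both $q(M)$ and $H(M)$ lie between $c/(1+\|M\|)$ and $C/(1+\|M\|)$. Moreover, if $v$ is the top right singular vector of $M$, then
> $$\mathbb P(\kappa\ne0\mid Q)\le Cw,\qquad\mathbb E\Big[w\Big(1+\sum_i\|E_i\|_F^2\Big)\Bigm|X\Big]\le\frac C{(1+\|M\|)\|v^\top X\|}.\tag{7}$$

*Proof.* Since $r\ge1$, every strategy other than the most likely one has probability at most $w$. A nonzero pattern, or a pair of different rollouts, requires such a strategy. This proves the first bound in (7), and $H\le C\,\mathbb Ew$.

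Next, $\|E_i\|_F^2$ is $n_i^2$ plus an independent chi-square variable. The function $(1+x^2)e^{-x^2/2}$ is bounded and integrable. Integrating the $(i,j)$ term of $w$ over $n_i$ first therefore bounds the expectation in (7) by $C/(1+\|MX\|_F)$. We also have $1+\|MX\|_F\ge(1+\|M\|)\|v^\top X\|$. This proves (7), and (F2) gives the upper bounds on $q$ and $H$.

For the lower bounds, the two largest $|n_i|$ differ by at most $1/(1+\|M\|)$ with probability at least $c/(1+\|M\|)$. On this event, each of these two methods has a strategy of probability at least $e^{-2}/(2m)$. This bounds $H$ from below. By (F3), one of the two methods is correct with conditional probability at least $2/m$. A group containing one copy of its strategy and $G-1$ copies of the other has a nonzero pattern. This bounds $q$ from below. ∎

We measure the size of the kernel by
$$\Gamma=\max_l\Gamma_l,\qquad\Gamma_l=\sigma_2(S_l)\,\|P_{l-1}\|.$$
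For every $l$ we have $\sigma_2(S_l)\|P_l\|\ge\sigma_2(M)\ge\bar\sigma$. Multiplying the $\Gamma_l$ over $l\ge1$, and then over $l\ge2$, gives
$$\Gamma^L\ge\bar\sigma^{L-1},\qquad\Gamma^{L-1}\ge\|W_1\|\,\bar\sigma^{L-2}.\tag{8}$$

> **Lemma 4.** From any state, conditional on the step being active, the following hold for all $\lambda>0$.
>
> (a) If $\Gamma>0$, then $\mathbb P(\|M'\|\le\lambda)\le C\big(\lambda/(\eta_k\Gamma^2)\big)^c$.
>
> (b) $\mathbb P\big(\|S_1^\top\Xi\|_F<\lambda\sigma_2(S_1)\big)\le C\lambda^c$.
>
> (c) If all layers are $d\times d$ and invertible, then $\mathbb P\big(|\det M'|<\lambda\eta_k^{2L}|\det M|^{1+2(L-2)/d}\big)\le C\lambda^c$.

*Proof.* Fix the patterns $(\kappa_1,\dots,\kappa_B)$ and an index $b$ with $\kappa_b\ne0$. We drop this index from $X,U,N,n,w,\kappa$. With the patterns fixed, (1) is a polynomial in the prompts.

Let $\tilde{\mathbb P}$ be the law of the batch of prompts, weighted by $(1+\|M\|)w$. Given the prompts, these patterns occur with probability at most $Cw$. Also $q\ge c/(1+\|M\|)$. There are finitely many patterns, so it suffices to prove each bound under $\tilde{\mathbb P}$.

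The weight depends only on $(X,n)$. Hence $\tilde{\mathbb P}$ has these properties:

- The scales $(r_1,\dots,r_B)$ are uniform and independent of everything else.
- Given $(X,n)$, we have $U=(\sum_i\kappa_in_i)N+\|\kappa\|\zeta$. Here $\zeta$ is standard Gaussian on $N^\perp$, and $\|\kappa\|\ge c$.
- By (7) and (F2), the total mass is at most $C$, and $\tilde{\mathbb P}(\|U\|_F>1/t)\le Ct^2$.
- By (7), (F2) and Hölder's inequality, $\tilde{\mathbb P}(X\in\mathcal X)\le C\,\mathbb P(X\in\mathcal X)^{1/3}$ for every measurable $\mathcal X$.

For $t\in(0,1)$, call a set *small* if its $\tilde{\mathbb P}$-measure is at most $Ct^c$. Below, a choice with $t\ge1$ means that the claimed bound is trivial.

Fix $l$, and let $\alpha$ be a top right singular vector of $P_{l-1}$. In the span of the top two left singular vectors of $S_l$, choose a unit vector $\beta$ with $\langle\beta\alpha^\top X,N\rangle=0$. This is possible because it is one linear condition. Given $(X,n)$, the variable $\beta^\top UX^\top\alpha$ is centered Gaussian with standard deviation $\|\kappa\|\,\|\alpha^\top X\|$. The set where $\|\alpha^\top X\|<t$ is small. Hence
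$$|\beta^\top UX^\top\alpha|\ge t^2\quad\text{outside a small set.}\tag{9}$$

(a) Take $l$ with $\Gamma_l=\Gamma$. The function $\varphi=\langle UX^\top,M'\rangle$ is a polynomial of degree at most $L$ in the scales. Its coefficient of $r_b$ is
$$\frac{\eta_k}B\sum_j\|S_j^\top UX^\top P_{j-1}^\top\|_F^2\ \ge\ \frac{\eta_k}B\,\Gamma^2(\beta^\top UX^\top\alpha)^2.$$
Outside a small set, this is at least $\eta_k\Gamma^2t^4/B$, and $|\varphi|\le\|U\|_F\|M'\|\le\|M'\|/t$. By (F1),
$$\tilde{\mathbb P}(\|M'\|\le\lambda)\le Ct^c+C\Big(\frac\lambda{\eta_k\Gamma^2t^5}\Big)^{1/L}.$$
Take $t=(\lambda/(\eta_k\Gamma^2))^{1/10}$.

(b) Take $l=1$. Then $\|S_1^\top\Xi\|_F\ge\sigma_2(S_1)|\beta^\top\Xi\alpha|$. The function $\beta^\top\Xi\alpha$ is linear in the scales, and its coefficient of $r_b$ is $\beta^\top UX^\top\alpha/B$. Apply (9) and (F1) with $t=\lambda^{1/4}$.

(c) Put $\Lambda_l=S_lW_l^{-\top}P_{l-1}$. The ratio $\det W_l'/\det W_l$ is a polynomial of degree at most $d$ in the scales. By Sylvester's determinant identity, its coefficient of $r_b^2$ is $(\eta_k/B)^2\det(U^\top\Lambda_lX)$.

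Let $O\in\mathbb R^{d\times2}$ contain the top two right singular vectors of $\Lambda_l$. Let $\Theta\in\mathbb R^{d\times2}$ be an orthonormal basis of the column space of $\Lambda_lX$. Since $\sigma_1(\Lambda_l)\sigma_2(\Lambda_l)\ge|\det\Lambda_l|^{2/d}$,
$$|\det(U^\top\Lambda_lX)|\ge|\det\Lambda_l|^{2/d}\,|\det(O^\top X)|\,|\det(U^\top\Theta)|.$$

The set where $|\det(O^\top X)|<t$ is small. This follows from (F1) for a Gaussian matrix, whose direction is independent of its norm.

As a polynomial in $\zeta$, the factor $\det(U^\top\Theta)$ has quadratic part $\|\kappa\|^2\det(\zeta^\top\Theta)$. On the plane of matrices $\zeta=\Theta\begin{pmatrix}x&x'\\-x'&x\end{pmatrix}$, we have $\det(\zeta^\top\Theta)=\|\zeta\|_F^2/2$. This plane meets $N^\perp$ in at least a line. So, in suitable orthonormal coordinates, the polynomial has a coefficient equal to $\|\kappa\|^2/2$. By (F1), the set where $|\det(U^\top\Theta)|<t$ is small.

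One more application of (F1), in the scales, shows that outside a small set
$$|\det W_l'/\det W_l|\ge t^3\eta_k^2|\det\Lambda_l|^{2/d}.$$
Finally, $\prod_l\det\Lambda_l=(\det M)^{L-2}$. Multiply over $l$ and take $t^{3L}=\lambda$. ∎

#### Step 4: States with Small Updates Are Rare

Fix $K\ge1$ and put $u=K/\eta$. Call a state **cold** if $\bar\sigma\ge d^{-2}$ and $\Gamma^2\le u\bar\sigma$. By (5) and Lemma 4(a),
$$\mathbb P(M'\in\mathcal R\mid\text{active})\le CK^{-c}\quad\text{at every state that is not cold.}\tag{10}$$

At a cold state, (8) and $L\ge3$ give
$$\bar\sigma\le u^{L/(L-2)}\le u^3,\qquad\|W_1\|\le u^{(L-1)/2}\bar\sigma^{(3-L)/2}\le Cu^{(L-1)/2}.$$
Let $V=\|W_1\|_F^2\le d\|W_1\|^2$. Cold states therefore satisfy $V\le V_*:=Cu^{L-1}$, where we take $C\ge1$. They also satisfy $\sigma_2(S_1)^2\ge\bar\sigma^2/\|W_1\|^2\ge c/V_*$.

By (1),
$$V'=V+2\eta_kZ+Y,\qquad Y=\eta_k^2\|S_1^\top\Xi\|_F^2.$$
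By Lemma 4(b), there is $y_0=c\eta^2/V_*\le1$ such that $\mathbb P(Y\ge y_0\mid\text{active})\ge\frac12$ at every cold state.

Set $D=V_*+\sqrt T$ and $f(x)=D\arctan(x/D)$. This function is increasing and has $|f''|\le1/D$ on $\mathbb R$. It also has $f'\ge\frac12$ on $[0,V_*]$ and $0\le f\le2D$ on $[0,\infty)$. With $Y_0=\min(Y,y_0)$, monotonicity and Taylor's theorem give
$$f(V')\ge f(V)+f'(V)(2\eta_kZ+Y_0)-\frac{(2\eta_kZ+Y_0)^2}{2D}.$$
By Lemma 2, at every state,
$$\mathbb E[f(V')-f(V)]\ge\frac{y_0}4\,q(M)\,\mathbf 1\{\text{cold}\}-\frac CD.$$
Let $J$ be the expected number of active steps $k<T$ taken from cold states. Summing over $k$ gives $y_0J/4\le2D+CT/D$. Therefore
$$J\le CV_*\eta^{-2}\big(V_*+\sqrt T\big).\tag{11}$$

#### Step 5: From Active Steps to Training Time

An active step $k<T$ starts a *stay* at $M_{k+1}$, which lasts until the next active step. Let $\tau_k$ be the number of indices below $T$ in this stay. Given $M_{k+1}$, it is a geometric variable with parameter $q(M_{k+1})$, truncated at $T_k=T-1-k$. By Lemma 3, its conditional mean is within constant factors of $\min(1+\|M_{k+1}\|,T_k)$.

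Write $\bar\sigma_k=\sigma_{\nu+1}(M_k)$. By (2), this mean is always at least $c\min(1+\bar\sigma_k,T_k)$. By (5), it is at most $C\min(1+\bar\sigma_k,T_k)$ when $M_{k+1}\in\mathcal R$. We now bound the expected time spent in $\mathcal R$.

- **The initial stay** has expected length at most $C(1+\|M_0\|)$.
- **Stays entered from cold states** contribute at most $Cu^3J$.
- **Stays entered from other states.** By (10) and the two bounds above,
$$\mathbb E[\tau_k\mathbf 1\{M_{k+1}\in\mathcal R\}\mid\text{past, active}]\le CK^{-c}\,\mathbb E[\tau_k\mid\text{past, active}].$$
The stays are disjoint, so these contribute at most $CK^{-c}T$.

Choose $K=\eta T^{1/(2L+8)}$. If $K<1$, the theorem's bound is trivial. Otherwise $\sqrt T=u^{L+4}$, and (11) gives
$$u^3J\le Cu^{L+2}\eta^{-2}\sqrt T=CT/K^2.$$
Lemma 1 now yields the stated bound.

For the almost sure statement, apply the bound with $\eta=\eta_0T^{-a}$. The expected fraction of steps with accuracy above $a_*$ is then summable along $T=2^j$. So this fraction tends to zero almost surely along these $T$. The number of such steps is nondecreasing in $T$, which extends the limit to all $T$. ∎

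### A.3 Proof for Theorem 2

By (5), (8) and Lemma 4(a), at any state with $\bar\sigma>0$,
$$\mathbb P(M'\in\mathcal R\mid\text{active})\le C\big(\eta\bar\sigma^{1-2/L}\big)^{-c}.\tag{12}$$

**(a)** By Lemma 1, $M\in\mathcal R$. Lemma 3 gives $\bar\sigma\ge\|M\|/d\ge c/H(M)$. Thus $\eta\bar\sigma^{1-2/L}\ge c\chi^{1/L}$. Apply (12) and Lemma 1.

**(b)** Define $y=\eta^L|\det M|^{(L-2)/d}$. We may assume that $\chi$ exceeds a large constant. Lemma 3 and the bound on the condition number then give $y\ge c\chi\ge2$.

Consider an active step from *any* state with $y\ge2$. Lemma 4(c) with $\lambda=1/y$ shows that, except with probability $Cy^{-c}$,
$$|\det M'|\ge y|\det M|,\qquad\text{so}\qquad y'\ge y^{1+(L-2)/d}.\tag{13}$$
Suppose that (13) holds and $M'\in\mathcal R$. Then (5) gives
$$d\bar\sigma\ge\|M'\|\ge|\det M'|^{1/d}\ge|\det M|^{1/d}.$$
So this event is possible only at states where $\eta\bar\sigma^{1-2/L}\ge cy^{1/L}$. At those states, (12) bounds its probability by $Cy^{-c}$.

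Thus, except with probability $Cy^{-c}$, the step satisfies (13) and lands outside $\mathcal R$. Iterating over all future active steps bounds the total failure probability by
$$C\sum_{j\ge0}y^{-c(1+(L-2)/d)^j}\le Cy^{-c}.$$
Lemma 1 completes the proof.

**(c)** Here $M'=\gamma(I+\eta\gamma^{1-2/L}\Xi)^L$. Hence
$$\min\{1,\|M'-M\|/\|M\|\}\le C\eta\gamma^{1-2/L}\|\Xi\|.$$
By (7) and (F2), $\mathbb E\|\Xi\|\le C/(1+\|M\|)$. Dividing by $q(M)$ gives $\mathbb E[\|\Xi\|\mid\text{active}]\le C$. Finally, $\gamma\le C/H(M)$ by Lemma 3. ∎

### A.4 Proof for Proposition 1

The task is invariant under multiplying $X$ and all $E_i$ by one orthogonal matrix. So $\nabla\Phi(\gamma I)$ commutes with every orthogonal matrix, and equals $\phi(\gamma)I$ for a scalar $\phi(\gamma)$.

At $M=\gamma I$, the correct method almost surely has the strictly largest $\ell_i$. By (6) and Lemma 2, $0<d\gamma\phi(\gamma)=\mathbb EZ\le C$. Gradient flow therefore preserves the form $W_l=\gamma^{1/L}I$, with
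$$\frac{\mathrm d}{\mathrm dt}\gamma^{2/L}=2\gamma\phi(\gamma)\in(0,C].$$
The flow exists for all time and has no fixed point, so $\gamma\to\infty$. Hence $\mathrm{Acc}\to1$ and $H\to0$.

Stop the stochastic iterates when they leave a compact neighborhood of the flow on $[0,t_1]$. In that neighborhood, the mean update is Lipschitz and the accumulated martingale noise has variance $O(\eta)$. Doob's and Grönwall's inequalities give uniform convergence to the flow in probability. Both $\mathrm{Acc}$ and $H$ are continuous, which proves the claim. ∎

## Appendix B: Why Balancing Works

We prove Theorem 3. Let $F=\Phi-\Omega$, and let $c_0$ be the lower constant in (4). Choose $\varepsilon'$, and then $\mu$ and $\mu'$, small enough that $F(\theta_0)>-c_0\varepsilon$. Since $\Omega\ge0$, accuracy is at least $1-\varepsilon$ on $\mathcal K=\{F\ge-c_0\varepsilon\}$. From here on, constants may also depend on the widths, $\theta_0$, $M_{\rm ref}$, $\varepsilon$, $\mu$ and $\mu'$, but not on $\eta$.

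**Step 1: $\mathcal K$ is compact.** We have $\Omega_S(M)\ge c\|M-M_{\rm ref}\|-\log(2m)$. So $M$ and all differences $W_{l+1}^\top W_{l+1}-W_lW_l^\top$ are bounded on $\mathcal K$.

Suppose $\mathcal K$ were unbounded. Normalizing a divergent sequence would give a nonzero limit $\theta$ with $M=0$ and all these differences zero. For such a $\theta$, we have $MM^\top=(W_LW_L^\top)^L$, and all layers have equal Frobenius norm. This forces $\theta=0$, a contradiction.

**Step 2: A band with positive drift.** By Sard's theorem and compactness, there is an interval $[b_0,b_1]\subset(-c_0\varepsilon,F(\theta_0))$ with $b_0<b_1$ such that $\|\nabla F\|\ge c$ whenever $F\in[b_0,b_1]$.

On $\mathcal K$, the stochastic gradient is unbiased and has norm at most $C(1+\max_{b,i}\|E_{b,i}\|_F)$. Call a step *typical* if this maximum is at most $\eta^{-1/4}$. A step is atypical with probability at most $Ce^{-c/\sqrt\eta}$. A typical step from $\mathcal K$ changes $F$ by at most $C\eta^{3/4}$. When $F\in[b_0,b_1]$ and $\eta$ is small, Taylor expansion gives
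$$\mathbb E\big[e^{-(F(\theta')-F(\theta))/\sqrt\eta}\,\mathbf 1\{\text{typical}\}\big]\le1-c\sqrt\eta+C\eta\le1.$$

**Step 3: Crossing the band is unlikely.** Suppose all steps are typical and $F$ falls below $b_0$. Then some stretch of steps starts with $F\in[(b_0+b_1)/2,\,b_1]$ and remains in the band until $F<b_0$. By Step 2 and optional stopping, each starting index produces such a stretch with probability at most $e^{-(b_1-b_0)/(2\sqrt\eta)}$.

Take a union bound over starting indices and atypical steps up to time $e^{c'/\sqrt\eta}$. For sufficiently small $c'>0$, the iterates stay in $\mathcal K$ with probability at least $1-e^{-c'/\sqrt\eta}$. ∎
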